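# How Large Must Groups Be to Tell Peer Effects from Group Effects?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuersteiner, Prucha and Zeng (2023) identify the endogenous peer effect in a linear model with additive random group effects and finitely many group types. We ask whether data generated by that model could be explained equally well by another peer effect combined with a more general group effect. The competing explanation may be any in which disturbances are i.i.d. given the group's environment, so the environment may shift every feature of their distribution. With $J$ unobserved types and groups of a single size $m\ge\max\{4,2J+1\}$, the peer effect is point identified against this whole class if and only if the errors of at least one type are not Gaussian. No covariates, size variation or finite moments are needed. The threshold is exact for every $J$: in smaller groups there are non-Gaussian models whose identified set contains any prescribed compact set of peer effects. With observed types, four members suffice and three do not. We also give closed-form bounds and a confidence set that are valid under unrestricted group effects. With one type and skewed errors, the set shrinks at the fourth root of the number of groups, and this rate cannot be improved.

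## 1 Introduction

Members of a group may have similar outcomes because they influence one another, or because they share an environment and were selected in the same way (Manski, 1993). Kuersteiner, Prucha and Zeng (2023), henceforth KPZ, build on Graham (2008) and represent the second explanation by an additive random effect that is independent of the individual errors. The error variance depends on one of finitely many observed group types. The peer effect is then identified from differences in size or variance across groups.

An additive effect is a narrow description of an environment. A teacher can change the dispersion and skewness of scores as well as their level, and families can sort on all three. Suppose, then, that the random effects model describes the data perfectly. Could the same data have come from a different peer effect, perhaps zero, and a richer group effect?

We answer this question for the class of all conditionally i.i.d. disturbances. With Gaussian errors the answer is yes. With non-Gaussian errors and $J$ types it is no, provided groups have at least $\max\{4,2J+1\}$ members. The types need not be observed, and neither the additive structure nor the number of types is imposed on the competing model. For every smaller group size we construct a counterexample. We also determine what this robustness costs in a sample of $R$ groups. With one type and skewed errors, the best rate for a confidence set is $R^{-1/4}$, whereas $R^{-1/2}$ is attainable if the additive structure is imposed.

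Earlier identification results rely on variation in group size or variance (Lee, 2007; Graham, 2008; Davezies et al., 2009; KPZ), on network structure (Bramoullé et al., 2009; Rose, 2017), or on a second outcome (Kuersteiner et al., 2024). Zeng (2026) dispenses with size variation, but excludes group-level shocks within an assignment pool. We use one outcome and one group size. Our approach shares an idea with Ver Steeg and Galstyan (2013), who use inequalities implied by latent variable models to test for contagion in longitudinal data.

Identification from non-Gaussianity goes back to Geary (1942) and Reiersøl (1950). Later work includes Bonhomme and Robin (2009), Mesters and Zwiernik (2024) and Jiang (2025). In that literature every candidate model must satisfy independence restrictions or zero restrictions on moments or cumulants. Our competing models need satisfy neither.

The closest result in method is that of Vandermeulen and Scott (2019): a mixture of $J$ distributions is determined, among mixtures with any number of components, by groups of $2J$ observations. We borrow their second moment argument and adapt their linear independence lemma. Their theorem does not cover our problem, because the random effect generates a continuum of components and the peer effect applies an unknown linear map to the observations. The boundary case $m=2J+1$ leads to a functional equation known to be solved by the Weierstrass sigma function (Rochberg and Rubel, 1992; Bonk, 1994; Illarionov, 2020). We prove the local facts about it that we need.

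Section 2 introduces the model without covariates and treats the case of one type. Section 3 adds covariates and observed types. Section 4 states the main results, and Section 5 concludes. The appendix contains the proofs.

## 2 Peer Effects with Unrestricted Group Effects

Consider a group of size $m\ge2$, with the group index suppressed. Outcomes satisfy
$$y_i=\lambda_0\bar y_{(-i)}+u_i,\qquad\text{that is,}\qquad Y=\lambda_0WY+U. \tag{1}$$
Here $\bar y_{(-i)}$ is the mean outcome of the other members, $\lambda_0\in(-1,1)$, $\iota$ is a vector of ones, and $W=(\iota\iota'-I)/(m-1)$. Bars denote group means, and $\ddot Y=Y-\bar y\iota$.

A random vector is *conditionally i.i.d.* if its law is $E[F^{\otimes m}]$ for some random probability measure $F$ on $\mathbb R$. The researcher maintains only the following assumption.

**Assumption 1.** $U$ is conditionally i.i.d.

This allows $u_i=h(A,e_i)$, where $h$ is unknown, the group effect $A$ has any dimension, and the $e_i$ are i.i.d. and independent of $A$. It also allows every group to draw its members from its own population. The identified set is
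$$\Lambda_I=\{\lambda\in(-1,1):(I-\lambda W)Y\text{ is conditionally i.i.d.}\}.$$
We study $\Lambda_I$ when the data in fact come from a random effects model.

**Assumption 2.** $u_i=\alpha+\epsilon_i$. The group has a type $D\in\{1,\dots,J\}$, with $p_j=\Pr(D=j)>0$. Given $D=j$, the variables $\alpha,\epsilon_1,\dots,\epsilon_m$ are independent, and each $\epsilon_i$ has law $F_j$ and characteristic function $\phi_j$.

This is the specification of KPZ with errors identically distributed within a type. We do not require finite moments, the law of $\alpha$ may depend on $D$, and $D$ is unobserved. Point masses count as Gaussian laws.

Define the multiplier
$$\gamma(\lambda)=\frac{m-1+\lambda}{(m-1)(1-\lambda)},$$
which is positive and strictly increasing. The matrix $I-\lambda W$ multiplies $\ddot Y$ by $(m-1+\lambda)/(m-1)$ and $\bar y$ by $1-\lambda$. Hence $(I-\lambda W)Y$ is a positive multiple of $\ddot Y+\bar y\iota/\gamma(\lambda)$, and also of
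$$X=U+c\,\bar u\,\iota,\qquad c=\gamma(\lambda_0)/\gamma(\lambda)-1>-1. \tag{2}$$
The question is therefore whether $X$ can be conditionally i.i.d. when $c\neq0$.

Low-order moments already give a partial answer. For $m\ge4$ let
$$k_2=\frac{\sum_i\ddot y_i^2}{m-1},\qquad k_3=\frac{m\sum_i\ddot y_i^3}{(m-1)(m-2)},$$
and let $k_{22}$ be the average of $(y_{i_1}-y_{i_2})^2(y_{i_3}-y_{i_4})^2/4$ over distinct indices. Put
$$\zeta_1=\operatorname{Cov}(\bar y,k_2),\quad\zeta_2=Ek_3,\quad\zeta_3=\operatorname{Var}(\bar y),\quad\zeta_4=Ek_{22}-(Ek_2)^2.$$

**Lemma 2.1.** *Suppose Assumption 1 holds, $m\ge4$ and $Ey_i^4<\infty$. Then $\zeta_4\ge0$, and every $\lambda\in\Lambda_I$ satisfies*
$$|m\zeta_1-\gamma(\lambda)\zeta_2|\le m\sqrt{\zeta_3\zeta_4}. \tag{3}$$
*If Assumption 2 holds with $J=1$, then $\zeta_4=0$.*

The proof is in Appendix B. When $\zeta_2\ne0$, inequality (3) bounds the multiplier on both sides. When in addition $\zeta_4=0$, it gives $\gamma(\lambda_0)=m\zeta_1/\zeta_2$. To imitate another multiplier, group effects would have to move level and dispersion together. Dispersion would then vary across groups, and two disjoint pairs of members would reveal this.

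The same idea works without moments. Let $J=1$ and $m\ge4$, and suppose $X$ is i.i.d. given $F$. For bounded $h$, the variables $h(X_1-X_2)$ and $h(X_3-X_4)$ are independent, while their covariance equals the variance of $E[h(X_1-X_2)\mid F]$. So $X_1-X_2$ is independent of $F$, and hence of $X_3$. But
$$X_1-X_2=\epsilon_1-\epsilon_2,\qquad X_3=\epsilon_3+c\bar\epsilon+(1+c)\alpha.$$
The Darmois–Skitovich theorem states that if two linear forms in independent variables are independent, then every variable entering both is Gaussian (Kagan et al., 1973, Theorem 3.1.1). Thus $c=0$ or $\epsilon_1$ is Gaussian. With several unobserved types, disjoint pairs are dependent and a different argument is needed.

## 3 General Model

Now let $Y=\lambda_0WY+Z\beta_0+U$, where $Z$ holds individual, peer and group characteristics. Impose Assumptions 1 and 2 conditionally on $Z$, the group size and any observed type. All conditional laws may depend freely on these variables.

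For a candidate $(\lambda,\beta)$, the residual is $aX+b$, where $a>0$, $X$ is given by (2), and the vector $b$ is constant given the observables. Suppose this residual is conditionally i.i.d. Both it and $X$ are exchangeable, so $a(X_i-X_k)$ is symmetric about $0$ and about $b_k-b_i$. A probability law has at most one center of symmetry. Hence $b$ is a multiple of $\iota$, and $X$ is conditionally i.i.d.

It is therefore enough for the identification conditions below to hold on a set of observables of positive probability. Once $\lambda=\lambda_0$, we have $b=Z(\beta_0-\beta)$, so $\ddot Z\beta_0$ is identified too. Effects common to the whole group are absorbed by $F$. Note that $J$ counts only unobserved types. When types are observed, as in KPZ, conditioning on them gives $J=1$.

## 4 Theoretical Results

**Theorem 4.1.** *Suppose (1) and Assumption 2 hold.*

*(a) If $m\ge\max\{4,2J+1\}$ and some $F_j$ is not Gaussian, then $\Lambda_I=\{\lambda_0\}$.*

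*(b) If every $F_j$ is Gaussian, then $\Lambda_I\supset(-1,\lambda_0]$ for every $m$.*

*(c) If $m\ge4$, the functions $|\phi_1|^2,\dots,|\phi_J|^2$ are linearly independent, and the moment generating function of some $F_j$ is not finite on all of $\mathbb R$, then $\Lambda_I=\{\lambda_0\}$ whatever the value of $J$.*

Part (b) shows that with Gaussian errors, identification through heteroscedasticity depends on the restrictions placed on the group effect. Part (c) covers, for example, logistic, gamma and Student errors.

Here is an outline of the proof of (a). Two disjoint blocks of members show that the law of within-block differences under $F$ lies in a linear space of dimension at most $J$. If $c\ne0$, this space must also be stable under shifts of the arguments of the characteristic functions. For a non-Gaussian law, such shifts generate at least $n$ dimensions in a block of $n$ members, which settles $m\ge2J+2$. For $m=2J+1$, the dimension count holds with equality. This forces the second and third cumulants of $F$ onto a closed loop of a cubic curve, where a moment argument shows that $F$ is a translate of one of the $F_j$. That in turn is incompatible with $c\neq0$.

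The next theorem shows that the threshold in (a) is exact.

**Theorem 4.2.** *Let $2\le m<\max\{4,2J+1\}$, let $\lambda_0\in(-1,1)$, and let $\Lambda\subset(-1,1)$ be compact. There is a model satisfying Assumption 2 in which no $F_j$ is Gaussian and $\Lambda_I\supset\Lambda$. In this model $\alpha$ is independent of the type and the errors, and $\alpha$ and all $F_j$ have mean zero and finite moments of order $9/2$.*

We turn to inference from $R$ i.i.d. groups of size $m\ge4$. Fix $M<\infty$ and $a\in(0,1)$. Call a confidence set *honest* if it covers the true peer effect with probability at least $1-a$ in every model satisfying (1), Assumption 1 and $Ey_i^8\le M$. With sample analogues $\hat\zeta_l$ and $b_R=b_0/\sqrt R$, define
$$\hat\Lambda_R=\Big\{\lambda:\ |m\hat\zeta_1-\gamma(\lambda)\hat\zeta_2|\le(m+\gamma(\lambda))b_R+m\sqrt{(\hat\zeta_3+b_R)(|\hat\zeta_4|+b_R)}\Big\}.$$

**Theorem 4.3.** *(a) For a constant $b_0$ depending only on $(m,M,a)$, the set $\hat\Lambda_R$ is honest for every $R$. If Assumption 2 holds with $J=1$, $Ey_i^8\le M$ and $\zeta_2\ne0$, then $\sup_{\lambda\in\hat\Lambda_R}|\lambda-\lambda_0|=O_p(R^{-1/4})$.*

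*(b) Suppose Assumption 2 holds with $J=1$, $E\epsilon_i=0$, $0<E\epsilon_i^{10}<\infty$ and $Ey_i^8<M$. Suppose $\alpha$ has a positive $C^2$ density $g$ with $\int[(g'/g)^4+(g''/g)^2]g<\infty$. For every $\eta>0$ there is $h>0$ such that, for all large $R$, every honest confidence set contains $\lambda_0+hR^{-1/4}$ with probability at least $1-a-\eta$.*

The condition on $g$ holds for Gaussian and logistic group effects. In the setting of (a), the ratio $m\hat\zeta_1/\hat\zeta_2$ estimates $\gamma(\lambda_0)$ at rate $R^{-1/2}$. By (b), a confidence set of that width cannot remain valid under unrestricted group effects.

## 5 Conclusion

When the random effects model holds with non-Gaussian errors and groups have at least $\max\{4,2J+1\}$ members, no conditionally i.i.d. group effect can account for the data at another value of the peer effect. In smaller groups it sometimes can.

Point identification is established for data generated under Assumption 2. For other data satisfying Assumption 1 we provide the bounds (3), which need not be sharp. As in Graham (2008), a contextual effect of peers' unobserved characteristics would be counted as part of the multiplier. We have not determined optimal rates for symmetric errors or for several unobserved types.

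# Appendix

## A Preliminaries

For $t\in\mathbb R^n$ and scalar $s$, write $f^{[n]}(t)=\prod_if(t_i)$ and $t+s=t+s\iota$. For $\delta>0$ let
$$H_n=\Big\{t\in(-\delta,\delta)^n:\sum_it_i=0\Big\}.$$
Two zero-free functions are *equivalent* on an interval if their ratio there is $ae^{bt}$ for complex constants $a,b$. They are *equivalent at $0$* if this holds on some interval around $0$. In that case their products $f^{[n]}$ are proportional on $H_n$ for small $\delta$. If they are smooth, their logarithms also have the same derivatives of order two and higher at $0$.

We use the following fact (Lukacs, 1970, Theorem 7.1.1).

**(L)** If a characteristic function is analytic near $0$, the moment generating function is finite on a maximal open interval containing $0$. The characteristic function is analytic in the corresponding horizontal strip. The moment generating function cannot be continued analytically through a finite endpoint of the interval.

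**Lemma A.1.** *(a) Let $f_1,\dots,f_K$ be continuous, zero-free and pairwise inequivalent on an open interval $\mathcal I$. Let $L_n(\tau)\subset\mathbb C^K$ be the span of the vectors $(f_k^{[n]}(t))_{k\le K}$ over $t\in\mathcal I^n$ with $\sum_it_i=\tau$. Put $\ell_n=\max_\tau\dim L_n(\tau)$. Then $\ell_{n+1}\ge\min\{\ell_n+1,K\}$.*

*(b) Let $f_1,\dots,f_K$ be continuous on $\mathbb R$, nonzero at $0$ and pairwise inequivalent at $0$. If $n\ge K+1$, the $f_k^{[n]}$ are linearly independent on $H_n$ for every $\delta>0$.*

*Proof.* (a) For $t\in\mathcal I$,
$$L_{n+1}(\tau+t)\supset\operatorname{diag}(f_1(t),\dots,f_K(t))\,L_n(\tau). \tag{A.1}$$
So $\ell_{n+1}\ge\ell_n$. Suppose $\ell_{n+1}=\ell_n=\ell<K$.

A nonzero minor remains nonzero under small shifts of its arguments. Hence, for $\tau$ in some open interval, $L_n(\tau)$ has dimension $\ell$ and projects isomorphically onto a fixed set $B$ of coordinates. Fix $k\notin B$. On $L_n(\tau)$ we have $v_k=\sum_{l\in B}a_l(\tau)v_l$, with unique continuous coefficients. The spanning vectors have no zero entries, so after shrinking the interval some $a_l$ is zero-free.

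For these $\tau$, equality holds in (A.1). With $r=f_k/f_l$, the corresponding coefficient for $L_{n+1}(\tau+t)$ is $a_l(\tau)r(t)$, which therefore depends only on $\tau+t$. Thus
$$r(t+h)/r(t)=a_l(\tau+h)/a_l(\tau)$$
does not depend on $t$ for small $h$. A continuous logarithm of $r$ is then affine on $\mathcal I$, a contradiction.

(b) Take $\mathcal I=(-\eta,\eta)$, where $n\eta<\delta$ and no $f_k$ vanishes on $(-n\eta,n\eta)$. Since $\ell_1=1$, part (a) gives $L_{n-1}(\tau)=\mathbb C^K$ for some $\tau$. Append the coordinate $-\tau$. ∎

**Lemma A.2.** *Let $f$ be continuous with $f(0)\ne0$. Suppose the functions $t\mapsto f(s+t)f(s-t)$ on $(-\delta,\delta)$, for $|s|\le\delta$, span a finite-dimensional space. Then $f$ is analytic near $0$.*

*Proof.* Shrink $\delta$ so that a continuous $\psi=\log f$ exists on $[-2\delta,2\delta]$. On $S=[-\delta,\delta]$ put
$$\Delta_t\psi(s)=\psi(s+t)+\psi(s-t)-2\psi(s),\qquad w_t=e^{\Delta_t\psi}-1.$$
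Row rank equals column rank, so the $w_t$ span a finite-dimensional subspace of $C(S)$. The span of $\{w_t:|t|<\eta\}$ is therefore a fixed space $\mathcal W$ for all small $\eta$.

Choose finitely many smooth functions $\rho_k$, supported in the interior $S^\circ$, such that $\sum_k|\int w\rho_k|$ is a norm on $\mathcal W$. We have
$$\int\rho_k\,\Delta_t\psi=\int\psi\,\Delta_t\rho_k=O(t^2),\qquad w_t=\Delta_t\psi+O(\|w_t\|_\infty^2).$$
Since $\|w_t\|_\infty\to0$, equivalence of norms gives $\|w_t\|_\infty=O(t^2)$. A subsequence of $w_t/t^2$ thus converges in $\mathcal W$ as $t\to0$, and its limit is the distributional derivative $\psi''$. Hence $\psi\in C^2(S^\circ)$ and $\psi''\in\mathcal W$.

If $\psi\in C^k(S^\circ)$, every element of $\mathcal W$ is $C^k$ on $S^\circ$, because $\mathcal W$ is spanned by $w_t$ with arbitrarily small $t$. By induction $\psi$ is smooth.

The Taylor coefficients of $t\mapsto w_t$ at $0$ are pointwise limits on $S^\circ$ of elements of $\mathcal W$, so they belong to $\mathcal W$. The coefficient of $t^{2k}$ is $2\psi^{(2k)}/(2k)!$ plus a polynomial in lower derivatives. One of these coefficients is a linear combination of its predecessors. This expresses some $\psi^{(2k)}$ as a polynomial in lower derivatives, and solutions of such a differential equation are analytic. ∎

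## B Proof of Lemma 2.1

Let $\lambda\in\Lambda_I$. The vector $v=\ddot Y+\bar y\iota/\gamma(\lambda)$ is i.i.d. given some $F$, whose mean, variance and third cumulant we denote by $\mu$, $\sigma^2$ and $\kappa_3$. The statistics $k_2,k_3,k_{22}$ are the same for $v$ and $Y$. Their conditional means are $\sigma^2,\kappa_3,\sigma^4$, and $\operatorname{Cov}(\bar v,k_2\mid F)=\kappa_3/m$. Therefore
$$\zeta_4=\operatorname{Var}(\sigma^2),\qquad\frac{\zeta_1}{\gamma(\lambda)}-\frac{\zeta_2}m=\operatorname{Cov}(\mu,\sigma^2),\qquad\operatorname{Var}(\mu)\le\frac{\zeta_3}{\gamma(\lambda)^2}.$$
The Cauchy–Schwarz inequality gives (3). Under Assumption 2 with $J=1$, differences over disjoint pairs are independent, so $\zeta_4=0$. ∎

## C Proofs of Theorems 4.1, 4.2 and 4.3

### C.1 Proof of Theorem 4.1(a)

Let $F_1$ be non-Gaussian. Suppose that for some $c\ne0$ the vector $X$ in (2) is i.i.d. given $F$, and let $\phi_F$ be the characteristic function of $F$. Computing $Ee^{\mathrm it'X}$ in two ways gives
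$$E\,\phi_F^{[m]}(t)=\sum_{j=1}^J\omega_j(s)\,\phi_j^{[m]}(t+cs/m),\qquad s=\sum_it_i, \tag{C.1}$$
where $\omega_j(s)=p_jE[e^{\mathrm i(1+c)s\alpha}\mid D=j]$.

If $\phi_k=e^{bt}\phi_j$ near $0$, then for small $t$ the $k$th term can be absorbed into the $j$th by adding $\omega_k(s)e^{b(1+c)s}$ to $\omega_j(s)$. This lowers $J$ and preserves the hypothesis on $m$. Retaining $\phi_1$, we may thus assume that the $\phi_j$ are pairwise inequivalent at $0$, that the $\omega_j$ are continuous with $\omega_j(0)>0$, and that (C.1) holds whenever all $|t_i|<2\delta$.

Set $n=J+1$ if $m\ge2J+2$, and $n=J$ if $m=2J+1$. In both cases $n\ge2$, $2n\le m$ and $n+J+1\le m$.

**Step 1: A linear restriction on $F$.** For $|s|<\delta$ let $V_s$ be the span of the functions $\phi_j^{[n]}(\cdot+s)$ on $H_n$, and put $V=V_0$. For $t,t'\in H_n$, the vector $(t+s,-t'-s,0,\dots,0)$ has sum zero. So (C.1) gives
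$$E\Big[\phi_F^{[n]}(t+s)\overline{\phi_F^{[n]}(t'+s)}\Big]=\sum_j\omega_j(0)\,\phi_j^{[n]}(t+s)\overline{\phi_j^{[n]}(t'+s)}. \tag{C.2}$$

Choose a basis $v_l$ of $V_s$ and points $t^l$ with $v_k(t^l)=1\{k=l\}$. A function $v$ lies in $V_s$ exactly when $v(t)-\sum_lv_l(t)v(t^l)=0$ for all $t$. For $v=\phi_F^{[n]}(\cdot+s)$, this difference has second absolute moment zero by (C.2). Using a countable dense set of $t$ and continuity, we find that almost surely
$$\phi_F^{[n]}(\cdot+s)\in V_s\quad\text{for all rational }|s|<\delta. \tag{C.3}$$

**Step 2: Stability under shifts.** By Lemma A.1(b) there are $r^1,\dots,r^J\in H_{J+1}$ such that the matrix $[\phi_j^{[J+1]}(r^l)]$ is invertible. Evaluate (C.1) at
$$\big(t,\ r^l+s/(J+1),\ 0,\dots,0\big),\qquad t\in H_n.$$
As a function of $t$, the left side lies in $V$, by (C.3) at zero shift. The right side is $\sum_jb_{lj}(s)\phi_j^{[n]}(t+cs/m)$, where $b_{lj}$ is continuous and $b_{lj}(0)=\omega_j(0)\phi_j^{[J+1]}(r^l)$. The matrix $[b_{lj}(s)]$ is invertible for small $s$. Since $c\ne0$, we conclude that $V_s\subset V$ for all small $s$.

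Let $\mathcal F$ be the class of characteristic functions $\phi$ such that $\phi^{[n]}(\cdot+s)\in V$ for all small $s$. It contains every $\phi_j$. By (C.3) and continuity it contains $\phi_F$ almost surely. Restricting to arguments $(\tau,-\tau,0,\dots,0)$ and applying Lemma A.2 shows that every member of $\mathcal F$ is analytic near $0$.

**Step 3: A dimension count.** Call $f=\phi(s+\cdot)$ a *shift* if $\phi\in\mathcal F$ and $s$ is small enough that $f$ is analytic and nonzero at $0$ and $f^{[n]}(\cdot+s')\in V$ for all small $s'$. Let $\mathcal E$ be the span of the germs at $0$ of $f(t)f(-t)$, over all shifts. With $\psi=\log\phi$,
$$\frac{\phi(s+t)\phi(s-t)}{\phi(s)^2}=1+\psi''t^2+\frac{\psi^{(4)}+6\psi''^2}{12}t^4+\frac{\psi^{(6)}+30\psi''\psi^{(4)}+60\psi''^3}{360}t^6+\cdots, \tag{C.4}$$
where the derivatives are evaluated at $s$. Since $F_1$ is not Gaussian, $\psi_1''=(\log\phi_1)''$ takes infinitely many values in every neighborhood of $0$. In particular $\dim\mathcal E\ge2$.

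Take $e\le J+1$ shifts whose germs $f(t)f(-t)$ are linearly independent. They are pairwise inequivalent at $0$. Add shifts of $\phi_1$ with new values of $(\log f)''(0)$ to obtain $J+1$ pairwise inequivalent functions. Apply Lemma A.1(a) on a short interval around $0$. Then $\ell_2\ge e$, so $\ell_n\ge\min\{e+n-2,J+1\}$.

On the other hand, a small vector with sum $\tau$ is a point of $H_n$ shifted by $\tau/n$. Hence $\ell_n\le\dim V\le J$, and
$$e+n-2\le J.$$
If $n=J+1$, the choice $e=2$ is a contradiction. This proves the theorem for $m\ge2J+2$. From now on $m=2J+1$ and $n=J\ge2$. The choice $e=3$ is then impossible, so $\dim\mathcal E=2$.

**Step 4: The cumulants lie on a loop.** The coefficients of $1$ and $t^2$ map $\mathcal E$ onto $\mathbb C^2$, and so determine its elements. Thus the coefficients of $t^4$ and $t^6$ in (C.4) are affine functions of $\psi''$, and these functions are the same for all $\phi\in\mathcal F$.

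Continue these identities to imaginary $s$. The second derivative $x(z)$ of the log moment generating function then satisfies
$$x''+6x^2=a_0+a_1x,\qquad x''''+30xx''+60x^3=a_2+a_3x.$$
The constants are real, because $x$ is real and nonconstant for $\phi_1$. Write the first equation as $x''=q(x)$. Then $x''''=-12x'^2+q'(x)q(x)$, and the second equation gives
$$x'^2=P(x),\qquad x''=P'(x)/2. \tag{C.5}$$
Here $P$ is a real cubic with leading coefficient $-4$, common to all of $\mathcal F$. The identity $q=P'/2$ follows by differentiating $x'^2=P(x)$ along the nonconstant solution for $\phi_1$.

By analyticity, (C.5) holds throughout the interval in (L). There $x\ge0$, since $x$ is the variance of an exponentially tilted law, and $P(x)\ge0$. So $(x,x')$ is bounded. A bounded solution of a polynomial differential equation continues analytically through a finite endpoint, and the moment generating function would then do so too. By (L), the interval is $\mathbb R$.

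The infimum and supremum of $x$ are roots of $P$. Otherwise $|x'|$ would be bounded away from zero near that value, and $x$ would cross it. Applying this to $\phi_1$ shows that $P$ has real roots $e_3\le e_2<e_1$, and $P\geq0$ exactly on $(-\infty,e_3]\cup[e_2,e_1]$. A solution with infimum $e_3<e_2$ would be constant, which is impossible because $P'(e_3)\ne0$.

Hence, for every $\phi\in\mathcal F$, the pair $\kappa(\phi)=(x(0),x'(0))$ of second and third cumulants lies on
$$\mathcal C=\{(x,w):w^2=P(x),\ e_2\le x\le e_1\},$$
which is homeomorphic to a circle. By uniqueness for the second equation in (C.5), $\kappa(\phi)$ determines the law up to translation. In particular the points $\kappa(\phi_j)$ are distinct.

**Step 5: $F$ is a translate of some $F_j$.** Let $\mathcal T$ be the space of functions $A(x)+wB(x)$, where $A,B$ are real polynomials with $\deg A\le J$ and $\deg B\le J-1$. We claim that for $(A,B)\neq(0,0)$ this function has at most $2J$ zeros on $\mathcal C$.

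The polynomial $N=A^2-PB^2$ is nonzero, by parity of degrees. Each zero on $\mathcal C$ gives a root of $N$, and two zeros with the same abscissa give a multiple root. This proves the claim if $\deg N\le2J$. Otherwise $\deg N=2J+1$, $N(x)\to-\infty$ as $x\to-\infty$, and $N(e_3)\ge0$. So $N$ has a root in $(-\infty,e_3]$. If that root is below $e_2$, it corresponds to no point of $\mathcal C$. If it equals $e_2=e_3$, it is a multiple root corresponding to only one point. The claim follows in both cases.

Consequently, evaluation at any $2J+1$ distinct points of $\mathcal C$ is an isomorphism from $\mathcal T$ to $\mathbb R^{2J+1}$. We now use a standard argument for Tchebycheff systems (Karlin and Studden, 1966). The determinant of this evaluation has constant sign on cyclically ordered tuples, which form a connected set. Fix $2J$ of the points, namely each $\kappa(\phi_j)$ and a point slightly after it. The determinant is an element of $\mathcal T$ as a function of the remaining point. It has one sign outside the $J$ short arcs, because moving past a pair of points is an even permutation. Normalize, let the arcs shrink, and pass to a subsequence. This gives a nonzero $h\in\mathcal T$ that is nonnegative on $\mathcal C$ and vanishes at every $\kappa(\phi_j)$.

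Let $\nu$ be the law of $\kappa(\phi_F)$, and let $\nu_0$ put mass $\omega_j(0)$ on $\kappa(\phi_j)$. The statistics $(X_1-X_2)^2/2$ and $(X_1-X_2)^2(X_1-X_3)$ are conditionally unbiased for the second and third cumulants. Products of such statistics over disjoint sets of members are conditionally unbiased for $x^k$, $k\le J$, and for $wx^k$, $k\le J-1$. At most $2J+1=m$ members are needed.

These products depend only on differences, which are the same for $X$ and $\epsilon$. They are integrable by Step 2 and (L). Hence $\nu$ and $\nu_0$ agree on $\mathcal T$. In particular $\int h\,d\nu=0$, so both measures are supported on the at most $2J$ zeros of $h$. Interpolation at those points gives $\nu=\nu_0$.

**Step 6: The contradiction.** By Step 5, the left side of (C.1) has the form $\sum_j\tilde\omega_j(\sum_it_i)\,\phi_j^{[m]}(t)$. Thus, for $t\in H_m$ and small $s$,
$$\sum_j\tilde\omega_j(ms)\,\phi_j^{[m]}(t+s)=\sum_j\omega_j(ms)\,\phi_j^{[m]}(t+(1+c)s). \tag{C.6}$$

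For small $s\ne0$, the function $\phi_1((1+c)s+\cdot)$ is inequivalent at $0$ to the other $2J-1$ functions in (C.6). For $j\ne1$ this follows by continuity from $\kappa(\phi_j)\ne\kappa(\phi_1)$. For $\phi_1(s+\cdot)$, note that $\psi_1''(s)-\psi_1''(0)\sim bs^k$ for some $b\ne0$ and $k\ge1$. Since $0<1+c\ne1$, we have $\psi_1''((1+c)s)\ne\psi_1''(s)$.

Fix such an $s$, shrink $\delta$, and collect equivalent functions in (C.6). Lemma A.1(b) applies because $m=2J+1$. It gives $\omega_1(ms)=0$. As $s$ is arbitrarily small, this contradicts $\omega_1(0)>0$. ∎

### C.2 Proof of Theorem 4.1(b) and (c)

(b) If $\lambda\le\lambda_0$, then $c\ge0$. Condition on the type. We have $X=\ddot\epsilon+(1+c)(\bar\epsilon+\alpha)\iota$, where $\ddot\epsilon$, $\bar\epsilon$ and $\alpha$ are independent. The variable $(1+c)\bar\epsilon$ has the law of $\bar\epsilon+\xi$ for an independent Gaussian $\xi$. So $X$ has the law of $\epsilon+(\xi+(1+c)\alpha)\iota$, which is conditionally i.i.d.

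(c) Suppose $X$ is conditionally i.i.d. with $c\ne0$. Repeat Steps 1 and 2 without merging types, with $\delta=\infty$ and both blocks of size two. Linear independence of the $|\phi_j|^2$ supplies the points $r^l=(\tau_l,-\tau_l)$. For small $s$ and all real $t$ we obtain
$$\phi_j(s+t)\phi_j(s-t)=\sum_ka_{jk}(s)\,\phi_k(t)\phi_k(-t).$$
By Lemma A.2 and (L), all $\phi_j$ are analytic in some strip $|\operatorname{Im}s|<\rho$. Each $a_{jk}(s)$ is a fixed linear combination of the products $\phi_j(s+\tau_l)\phi_j(s-\tau_l)$, so it extends analytically to that strip.

Setting $t=s$ shows that $s\mapsto\phi_j(2s)$ extends to the same strip. Hence $\rho$ can be doubled indefinitely. By (L), all moment generating functions are finite on $\mathbb R$, a contradiction. ∎

### C.3 Proof of Theorem 4.2

As $\lambda$ ranges over $\Lambda$, $c$ ranges over a compact subset of $(-1,\infty)$. All estimates below are uniform on that set, and $g$ denotes the density of $(1+c)\alpha$. A measure on the diagonal $\{x\iota:x\in\mathbb R\}$ is a mixture of degenerate i.i.d. laws. It therefore suffices to construct a mixture of i.i.d. laws that equals the law of $X$ off the diagonal and does not exceed it on the diagonal. There are two cases.

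**Case 1: $m\le2J$.** Choose $0<\pi_1<\dots<\pi_J<1/2$ and $p_j=1/J$. For type $j$ let $\epsilon_i=B_i-\pi_j$, where $B_i$ is Bernoulli$(\pi_j)$. Let $\alpha$ be centered logistic with scale $L$. Put
$$b_k(\pi)=\pi^k(1-\pi)^{m-k},\qquad v=(b_0+b_m,b_1,\dots,b_{m-1}),\qquad q_k=\sum_jp_jb_k(\pi_j).$$

The coordinates of $v$ are linearly independent polynomials of degree at most $m$, and each takes equal values at $0$ and $1$. A nonzero combination with double zeros at all $\pi_j$ would be a multiple of $\prod_j(\pi-\pi_j)^2$, whose values at $0$ and $1$ differ. So the vectors $v(\pi_j)$ and $v'(\pi_j)$ span $\mathbb R^m$. The map sending the weights and atoms of a $J$-point measure $\mu$ to $\int v\,d\mu$ therefore has a continuous local right inverse near $(p_j,\pi_j)_{j\le J}$.

We have $X=B+\theta\iota$ with $\theta=c\bar B+(1+c)(\alpha-\pi_D)$. The joint density of $\theta$ and a given pattern $B$ with $k$ ones is
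$$\sum_jp_jb_k(\pi_j)\,g\big(\theta-ck/m+(1+c)\pi_j\big)=:g(\theta)q_k(\theta).$$
Since $|(\log g)'|\le1/((1+c)L)$, we have $q_k(\theta)\to q_k$ and $g(\theta-1)/g(\theta)\to1$ uniformly in $\theta$ as $L\to\infty$.

Fix a small $\eta>0$. For large $L$, the right inverse gives positive measures $\mu_\theta$ on $(0,1)$ with
$$\int v\,d\mu_\theta=\big(q_0+q_m-\eta,\ q_1(\theta),\dots,q_{m-1}(\theta)\big).$$
Their weights and atoms converge uniformly to limits that do not depend on $\theta$.

Mix the i.i.d. laws of $\theta+\text{Bernoulli}(\pi)$ according to $\mu_\theta(d\pi)g(\theta)d\theta$. This reproduces the law of $X$ off the diagonal. At $\theta\iota$ its density is
$$g(\theta)\int b_0\,d\mu_\theta+g(\theta-1)\int b_m\,d\mu_{\theta-1}=g(\theta)\,(q_0+q_m-\eta+o(1)).$$
The corresponding density of $X$ is $g(\theta)(q_0+q_m+o(1))$. Taking $L$ large completes this case.

**Case 2: $m=3$ and $J=1$.** We match first the triples with three distinct values and then those with two, in the spirit of the hierarchical elimination of Qi et al. (2014).

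Write $\langle x\rangle=1+|x|$. Let $\epsilon_i$ be integer valued, with probabilities $f(k)=\eta\langle k\rangle^{-32}$ for $k\ne0$ and $f(0)\ge1/2$. Let $\alpha$ have density proportional to $\langle x\rangle^{-6}$. Constants $C$ below do not depend on $\eta$. We have
$$g(x+x')\le C\langle x'\rangle^6g(x). \tag{C.7}$$

The coordinates of $X$ have a common fractional part $r$. With respect to $dr$ and counting measure on $(r+\mathbb Z)^3$, the density of $X$ is
$$T(x,y,z)=\sum_{\theta\in r+\mathbb Z}f(x-\theta)f(y-\theta)f(z-\theta)\,g\big(\theta-\tfrac c3(x+y+z-3\theta)\big).$$
Put $G(y,x)=g(y-\tfrac c3(x-y))$. Keeping one term of the sum gives, for $x\ne y$,
$$T(y,y,x)\ge\tfrac14\eta\langle x-y\rangle^{-32}G(y,x),\qquad T(x,x,x)\ge\tfrac18g(x). \tag{C.8}$$

For an upper bound, label a nonconstant triple so that $y,z$ is a closest pair. Put $d=\langle x-y\rangle$ and $h=\langle y-z\rangle$. Then $h\le d$ and $d/2\le\langle x-z\rangle\le2d$. By (C.7), the factor $g$ in $T$ is at most $C\langle\theta-y\rangle^6h^6G(y,x)$.

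Recall that $\sum_\theta\langle y-\theta\rangle^{-p}\langle z-\theta\rangle^{-p}\le C\langle y-z\rangle^{-p}$ for $p>1$. Splitting the sum according to whether $|\theta-x|\ge|x-y|/2$ gives
$$\sum_\theta\langle x-\theta\rangle^{-32}\langle y-\theta\rangle^{-26}\langle z-\theta\rangle^{-32}\le Cd^{-32}h^{-26}+Cd^{-58}\le Cd^{-32}h^{-26}.$$
Therefore
$$T(x,y,z)\le C\eta^kd^{-32}h^{-20}G(y,x), \tag{C.9}$$
where $k=2$ if the three values are distinct and $k=1$ if $y=z$. By (C.7), the numbers $g(x),g(y),G(x,y),G(y,x)$ agree up to a factor $Cd^6$, and $g(y)\le Ch^6G(y,z)$.

For each set of three distinct values, labeled as above by a fixed rule, write $T_0=T(x,y,z)$ and define
$$\mu=(T_0d^6)^{1/3}\,(d^{-6}\delta_x+\delta_y+\delta_z).$$
Then $\mu^{\otimes3}$ has mass $T_0$ at each permutation of $(x,y,z)$. By (C.8) and (C.9), its other masses satisfy the following bounds.

| Point | Mass of $\mu^{\otimes3}$ | Bound on its ratio to $T$ at that point |
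|---|---|---|
| $(y,y,x)$ | $T_0$ | $C\eta h^{-20}$ |
| $(x,x,y)$ | $T_0d^{-6}$ | $C\eta h^{-20}$ |
| $(y,y,z)$ | $T_0d^{6}$ | $C\eta d^{-20}h^{18}\le C\eta d^{-2}$ |
| $(y,y,y)$ | $T_0d^{6}$ | $C\eta^2d^{-20}h^{-20}$ |
| $(x,x,x)$ | $T_0d^{-12}$ | $C\eta^2d^{-20}h^{-20}$ |

The same bounds hold with $y$ and $z$ interchanged. Each bound is summable over the values absent from the point in question. So the sum $Q$ of all these product measures equals $T$ at distinct triples and is at most $C\eta T$ elsewhere. For small $\eta$, the remainder $T'=T-Q$ lies between $T/2$ and $T$ at every triple with a repeated value.

For each pair $x\ne y$, put $A=T'(x,x,y)$ and $B=T'(y,y,x)$, and define
$$\mu=(A^2/B)^{1/3}\delta_x+(B^2/A)^{1/3}\delta_y.$$
Then $\mu^{\otimes3}$ has mass $A$ at $(x,x,y)$ and mass $B$ at $(y,y,x)$. By (C.7)–(C.9), its mass at $(x,x,x)$ is
$$A^2/B\le C\eta\langle x-y\rangle^{-20}g(x).$$
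The sum over $y$ is at most $C\eta g(x)$, which is less than $T'(x,x,x)$ for small $\eta$. What remains is a nonnegative measure on the diagonal. The construction is measurable in $r$, and integrating over $r$ completes the proof. ∎

### C.4 Proof of Theorem 4.3

(a) Each $\zeta_l$ has the form $Eh_1-Eh_2\,Eh_3$, where the $h_k$ are polynomials in $Y$ of degree at most four. By Chebyshev's inequality there is $b_0(m,M,a)$ such that $\max_l|\hat\zeta_l-\zeta_l|\le b_R$ with probability at least $1-a$. On that event, (3) implies $\Lambda_I\subset\hat\Lambda_R$.

If $J=1$, then $\zeta_4=0$ and $m\zeta_1=\gamma(\lambda_0)\zeta_2$. So, uniformly over $\lambda\in\hat\Lambda_R$,
$$|\zeta_2|\,|\gamma(\lambda)-\gamma(\lambda_0)|\le O_p(R^{-1/4})+\gamma(\lambda)\,O_p(R^{-1/2}).$$
The rate follows because $\zeta_2\ne0$ and $\gamma'\ge1/4$.

(b) We use Le Cam's two-point method. Put $\lambda=\lambda_0+hR^{-1/4}$, let $c$ be as in (2), and set $\rho=c/(1+c)=O(hR^{-1/4})$. Then $X=\epsilon+(1+c)\xi\iota$ with $\xi=\alpha+\rho\bar\epsilon$. With respect to $F_1^{\otimes m}\times d\xi$, the density of $(\epsilon,\xi)$ is $p=g(\xi-\rho\bar\epsilon)$. With $\sigma^2=E\epsilon_i^2$, consider instead
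$$\tilde p=g(\xi)\prod_{i=1}^m\frac{(1-z\epsilon_i)^2}{1+z^2\sigma^2},\qquad z=\frac{\rho\,g'(\xi)}{2m\,g(\xi)}.$$
Each factor in the product integrates to one against $F_1$. Under $\tilde p$, therefore, $X$ is i.i.d. given $\xi$. Define $Y$ from $X$ by the same linear map as before. This gives a model that satisfies Assumption 1 with peer effect $\lambda$.

Each factor is at most $1+\epsilon_i^2/\sigma^2$. By dominated convergence, $Ey_i^8$ in the new model converges to its original value. It is thus below $M$ for large $R$.

Let $\ell=\sqrt{g(\xi)}\,(1-z\sum_i\epsilon_i)$. The conditions on $g$ imply $(\sqrt g)''\in L^2$, so Taylor's formula gives $\|\sqrt p-\ell\|_2\le C\rho^2$. Moreover, for every real $z$,
$$\Big\|\prod_i\frac{1-z\epsilon_i}{\sqrt{1+z^2\sigma^2}}-\Big(1-z\sum_i\epsilon_i\Big)\Big\|_{L^2(F_1^{\otimes m})}\le Cz^2.$$
This follows by expansion for $|z|\le1$, and from the triangle inequality otherwise.

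The product in this display, multiplied by $\sqrt{g(\xi)}$, has absolute value $\sqrt{\tilde p}$. Taking absolute values cannot increase its distance from $\sqrt p$. Since $\int z^4g=O(\rho^4)$, we obtain
$$\|\sqrt p-\sqrt{\tilde p}\|_2\le C\rho^2.$$

The total variation distance between the two samples of $R$ groups is therefore at most $C\sqrt R\,\rho^2\le C'h^2$. An honest set contains $\lambda$ with probability at least $1-a$ in the new model. It thus contains $\lambda$ with probability at least $1-a-C'h^2$ in the original model. Choose $h$ with $C'h^2\le\eta$. ∎
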